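# On the possible rates of the continuous-time kernel density estimator for smooth processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a weakly dependent stationary process whose paths are uniformly Hölder smooth of order $s>1$, we determine what the law of the derivative says about the integrated variance of a density estimator with non-negative kernel. If the derivative has density $g>0$ at zero and the assumption of Sköld and Hössjer (1999) on difference quotients is dropped, their constant $2g$ can fall arbitrarily close to $2g\min(1-1/s,2/3)$, but not below it. If $P(|X_0'|\le\varepsilon)\asymp\varepsilon^a$, $0\le a\le1$, we find the exact interval of possible variance exponents. Without an occupation-time density it is $[1-1/s,1]$. Under the upper bound $P(|X_0'|\le\varepsilon)\le L\varepsilon^a$ alone, with $m\ge2$ square integrable derivatives of the density and sufficiently large class constants, the minimax integrated risk is of order $T^{-2m/(2m+1-a+a/s)}$.

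*Keywords:* Density estimation; Stationary processes; Occupation-time density; Minimax rates

## 1. Introduction

A kernel estimator with bandwidth $h$, based on $n$ observations in discrete time, has variance of order $(nh)^{-1}$. Castellana and Leadbetter (1986) found that the factor $h^{-1}$ disappears when a sufficiently irregular process is observed throughout $[0,T]$. For differentiable processes it is typically replaced by $\log h^{-1}$ (Blanke and Bosq, 1997), and Sköld and Hössjer (1999) identified the constant:
$$\int \operatorname{Var}(f_h(u))\,du\sim 2f_{X_0'}(0)\,T^{-1}\log h^{-1}.\tag{1.1}$$
They also showed that $h^{-1}$ returns when the path can rest at a level, in which case there is no occupation-time density (OTD). Both results suggest that the law of $X_0'$ near zero decides the variance. However, (1.1) was proved under uniform convergence of the densities of $(X_\tau-X_0)/\tau$, and the second result leaves out paths which have no OTD but never rest. Intermediate rates and minimax bounds are known under conditions on the joint density of $(X_0,X_\tau)$ for small $\tau$ (Blanke and Bosq, 2000) and in diffusion models (Delattre et al., 2020; Amorino and Gloter, 2021). We know of no earlier sharp bounds in terms of the law of $X_0'$ and the smoothness $s$ of the paths.

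We give such bounds for the integrated variance, under the smoothness and dependence assumptions of Section 2. That section shows that the factor 2 in (1.1) cannot fall below $2\min(1-1/s,2/3)$. Section 3 bounds the power of $h^{-1}$ from both sides and gives an integral test for processes without an OTD. Section 4 shows by examples that the constant and the exponents are sharp. Thus a factor close to $4/3$ occurs with infinitely differentiable paths. When $X_0'$ has a positive continuous density at zero, the variance can still be $T^{-1}h^{-1/s+o(1)}$, and without an OTD it can be as small as $T^{-1}h^{-(1-1/s)+o(1)}$. Finally, Section 5 shows that no other estimator improves on the resulting rates in the minimax sense.

## 2. The integrated variance

Let $X$ be strictly stationary with marginal density $f$, and let
$$f_h(u)=\frac1T\int_0^TK_h(X_t-u)\,dt,\qquad K_h=h^{-1}K(\cdot/h),\quad 0<h<1.$$
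Kernels are bounded, compactly supported and have integral one. Unless otherwise stated, $K\ge0$. Put
$$\alpha_h(\tau,u)=\operatorname{Cov}(K_h(X_0-u),K_h(X_\tau-u)),\qquad F(\varepsilon)=P(|X_0'|\le\varepsilon).$$
We write $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the $L^2$ norm and $c,C$ for positive constants which may change from line to line. For $q>0$ and $k=\lceil q\rceil-1$, let $\|w\|_{C^q}$ be the largest of the supremum norms of $w,\dots,w^{(k)}$ and the Hölder constant of order $q-k$ of $w^{(k)}$. Throughout we assume, for some $s>1$ and non-random $L$, that

**(S)** $\|X'\|_{C^{s-1}}\le L$ almost surely;

**(D)** $\|f\|\le L$, and there is $\delta>0$ such that $\int\int_\delta^\infty|\alpha_h(\tau,u)|\,d\tau\,du\le L$ for all $h$.

Condition (D) corresponds to assumption 1 in Theorem 2.2 of Sköld and Hössjer (1999). Condition (S) implies the same condition for every order in $(1,s]$, with another constant.

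The function $H(x)=\int K(y)K(x+y)\,dy$ is continuous, even and compactly supported, with $\int H=1$ and $H(0)>0$. Define
$$V(h)=2\int_0^\delta EH_h(X_\tau-X_0)\,d\tau .$$
We have $T\operatorname{Var}(f_h(u))=2\int_0^T(1-\tau/T)\alpha_h(\tau,u)\,d\tau$ and $\int\alpha_h(\tau,u)\,du=EH_h(X_\tau-X_0)+O(1)$. Hence, uniformly in $h$,
$$T\int\operatorname{Var}(f_h(u))\,du=(1+O(T^{-1}))V(h)+O(1).\tag{2.1}$$
It is therefore enough to study $V$. Another choice of $\delta$ for which (D) holds changes $V$ by $O(1)$.

For a finite measure $\mu$, the Cauchy–Schwarz inequality and the bounds $c\mathbf 1_{[-c,c]}\le H\le C\mathbf 1_{[-C,C]}$ give
$$\|K_h*\mu\|^2=\iint H_h(x-y)\,\mu(dx)\mu(dy)\asymp h^{-1}\sum_j\mu([jh,jh+h))^2.\tag{2.2}$$
The order of this quantity is thus unaffected by a change of non-negative kernel, or of $h$ by a bounded factor. We write $\mu_J$ for the occupation measure of a set of times $J$, that is, the image under $X$ of Lebesgue measure on $J$.

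**Theorem 2.1.** *Assume* (S), (D) *and that $F(\varepsilon)\sim2g\varepsilon$ as $\varepsilon\to0$, with $0<g<\infty$. Then*
$$\liminf_{h\to0}\frac{V(h)}{\log h^{-1}}\ge 2g\min\Big(1-\frac1s,\frac23\Big).$$

**Proof.** Let $r=\min(s,3)$. By stationarity $X_\tau-X_0$ has the law of $X_{\tau/2}-X_{-\tau/2}$. Any quadratic terms cancel in the Taylor expansion of this difference, so
$$|X_{\tau/2}-X_{-\tau/2}-\tau X_0'|\le C_0\tau^r.$$
For $\eta>0$ put $H^\eta(x)=\min_{|y-x|\le\eta}H(y)$. If $C_0\tau^r\le\eta h$, then
$$EH_h(X_\tau-X_0)\ge h^{-1}EH^\eta(\tau X_0'/h).$$
Since $H^\eta$ is even, continuous and compactly supported, the assumption on $F$ gives $\varepsilon^{-1}EH^\eta(X_0'/\varepsilon)\to g\int H^\eta$. Taking $\varepsilon=h/\tau$ we get
$$V(h)\ge2\Big(g\int H^\eta-o(1)\Big)\int_{h\log h^{-1}}^{(\eta h/C_0)^{1/r}}\frac{d\tau}{\tau}.$$
The last integral is asymptotic to $(1-1/r)\log h^{-1}$, and $\int H^\eta\to1$ as $\eta\to0$. □

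**Remark 2.1.** The same proof gives $V(h)\ge c\log h^{-1}$ whenever $F(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. By (2.1), the integrated variance is then asymptotic to $V(h)/T$.

## 3. Rates

For $0\le a\le1$ put $r=\min(s,1+\lceil1/a\rceil)$, with $r=s$ if $a=0$, and
$$\kappa_-=(1-a)\Big(1-\frac1r\Big),\qquad\kappa_+=1-a\Big(1-\frac1s\Big).\tag{3.1}$$
The relation $F(\varepsilon)\asymp\varepsilon^0$ means that $P(X_0'=0)>0$. This is exactly the case in which an OTD fails to exist with positive probability (see Geman and Horowitz, 1973). The proofs below use local polynomial approximation in the manner of the quantitative Sard theorem of Yomdin (1983).

**Lemma 3.1.** *Assume* (S)*. Let $I$ be a bounded interval and $J\subset I$ a Borel set on which $|X'|>\varepsilon$. Then $\mu_J$ has a density bounded by $CL^{1/(s-1)}\varepsilon^{-s/(s-1)}$, where $C$ depends only on $s$ and $\lambda(I)$.*

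**Proof.** We may assume $\varepsilon<L$. Cut $I$ into at most $C(L/\varepsilon)^{1/(s-1)}$ intervals, on each of which $X'$ is within $\varepsilon/2$ of a Taylor polynomial $p$ of degree less than $s$. In such an interval $J$ is contained in $\{|p|>\varepsilon/2\}$. This set has a bounded number of components. On each of them $X$ is strictly monotone, so each adds at most $1/\varepsilon$ to the density of $\mu_J$. □

**Theorem 3.1.** *Assume* (S) *and* (D)*, and let $0\le a\le1$.*

1. *If $F(\varepsilon)\le L\varepsilon^a$ for all $\varepsilon>0$, then $V(h)\le Ch^{-\kappa_+}$, with $C$ depending only on $s,a,L,\delta$ and $K$.*
2. *If $F(\varepsilon)\asymp\varepsilon^a$ as $\varepsilon\to0$, then $V(h)\ge ch^{-\kappa_-}$ for small $h$.*

**Proof.** For the first part, stationarity gives $\delta V(h)\le E\|K_h*\mu_{[0,2\delta]}\|^2$. Let $\varepsilon_k=2^kh^{1-1/s}$, and split $[0,2\delta]$ into $J=\{|X'|\le\varepsilon_0\}$ and $J_k=\{\varepsilon_k<|X'|\le2\varepsilon_k\}$, $k\ge0$. Since $H_h\le C/h$,
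$$E\|K_h*\mu_J\|^2\le Ch^{-1}F(\varepsilon_0)\le Ch^{-\kappa_+}.$$
By Lemma 3.1,
$$E\|K_h*\mu_{J_k}\|^2\le C\varepsilon_k^{-s/(s-1)}E\lambda(J_k)\le C2^{-k(s/(s-1)-a)}h^{-\kappa_+}.$$
The square roots of these bounds are summable in $k$, and Minkowski's inequality gives the claim.

For the second part we use the Remez inequality (see Borwein and Erdélyi, 1995, Section 5.1). If $p$ is a polynomial of degree at most $n$, and $J$ is a subset of positive measure of an interval $I$, then
$$\sup_I|p|\le(4\lambda(I)/\lambda(J))^n\sup_J|p|.$$
If $0<y<z<\sup_I|p|$, then $|p|$ has supremum $z$ on each component of $\{t\in I;|p|\le z\}$. Applying the inequality to each component gives
$$\lambda\{t\in I;|p|\le y\}\le4(y/z)^{1/n}\lambda\{t\in I;|p|\le z\}.\tag{3.2}$$
For $n=0$ the left-hand side is zero, and the corresponding terms below are absent.

Put $q=r-1$ and $n=\lceil q\rceil-1$, so that $an<1$. On $I=[0,\varepsilon^{1/q}]$ the Taylor polynomial $p$ of $X'$ of degree $n$ satisfies $|X'-p|\le C_0\varepsilon$. For $R>1+C_0$, let $\Omega$ be the event that $\sup_I|p|\le R\varepsilon$. Outside $\Omega$, (3.2) with $y=(1+C_0)\varepsilon$ and $z=R\varepsilon$ gives
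$$\lambda\{t\in I;|X_t'|\le\varepsilon\}\le CR^{-1/n}\lambda\{t\in I;|X_t'|\le2R\varepsilon\}.$$
Taking expectations,
$$F(\varepsilon)\le P(\Omega)+CR^{-1/n}F(2R\varepsilon)\le P(\Omega)+CR^{a-1/n}\varepsilon^a .$$
Thus $P(\Omega)\ge c\varepsilon^a$ for a large fixed $R$.

On $\Omega$ we have $|X_\tau-X_0|\le2R\varepsilon^{r/q}$ for all $\tau\in I$. Choose $\varepsilon$ so that $2R\varepsilon^{r/q}=c_0h$, where $H\ge H(0)/2$ on $[-c_0,c_0]$. Then
$$V(h)\ge ch^{-1}\varepsilon^{1/q}\varepsilon^a\asymp\varepsilon^{a-1}\asymp h^{-\kappa_-}.\qquad\square$$

**Remark 3.1.** Suppose that (S) is replaced by finiteness of all moments of $\|X'\|_{C^{s-1}}$ on bounded intervals, as holds for Gaussian processes with such paths. Then Theorem 2.1 is unchanged, and Theorem 3.1 holds up to factors $h^{o(1)}$. Indeed, for any $\beta>0$ the norm exceeds $h^{-\beta}$ with probability smaller than every power of $h$. After discarding this event, integrate up to $\tau=ch^{(1+\beta)/r}$ in Theorem 2.1, and use $L=h^{-\beta}$ in Lemma 3.1. For the second part of Theorem 3.1, truncate the norm at $\varepsilon^{-\beta}$ and take $I=[0,\varepsilon^{(1+\beta)/q}]$. Finally let $\beta\to0$.

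When $a=0$ the lower bound can be refined. The idea of counting critical values through gaps is that of Bates and Norton (1996).

**Theorem 3.2.** *Assume* (S)*,* (D) *and $P(X_0'=0)>0$. Then*
$$\int_0^1\frac{h^{1/s-2}}{V(h)}\,dh<\infty .$$
*In particular, $V(h)=O(h^{-(1-1/s)}\log h^{-1})$ is impossible.*

**Proof.** Let $\mathcal Z$ be the closed set of $t\in[0,\delta]$ at which the derivatives of $X$ of orders $1,\dots,\lceil s\rceil-1$ all vanish. By Rolle's theorem it contains every non-isolated zero of $X'$ in $[0,\delta]$, so $E\lambda(\mathcal Z)=\delta P(X_0'=0)>0$.

Let $\ell_1,\ell_2,\dots$ be the lengths of the bounded components of the complement of $\mathcal Z$. By Taylor's formula, the variation of $X$ over the $i$th component is at most $L\ell_i^s$. Remove the components with $\ell_i^s>h$ from the convex hull of $\mathcal Z$, and cover the image of each remaining interval. This shows that $X(\mathcal Z)$ meets at most
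$$N(h)=C\Big(1+\sum_i\min(1,\ell_i^s/h)\Big)$$
of the intervals $[jh,jh+h)$. By (2.2) and two applications of the Cauchy–Schwarz inequality,
$$\delta V(h)\ge E\|K_h*\mu_{\mathcal Z}\|^2\ge\frac ch\,E\frac{\lambda(\mathcal Z)^2}{N(h)}\ge\frac{c}{h\,EN(h)}.$$
The integral in the theorem is therefore at most $CE\int_0^1h^{1/s-1}N(h)\,dh$. This is finite, because $\int_0^\infty h^{1/s-1}\min(1,\ell^s/h)\,dh=C\ell$ and $\sum\ell_i\le\delta$. □

## 4. Attaining the rates

Like the saw-tooth of Sköld and Hössjer (1999, Example 3.2), our examples are built on a renewal process. Each cycle contains a prescribed random velocity profile, placed at a random level.

A *core* is a function $w$ on $[-2,2]$. A set of cores is *admissible* if

1. for some $L_0$, all members satisfy $\|w\|_{C^{s-1}}\le L_0$, and $|w(t)|\ge1/L_0$ when $1\le|t|\le2$;
2. the set is closed under uniform convergence, and the primitive of each member $w$ takes distinct values at distinct zeros of $w$.

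We first extend a core to a *pulse* $\xi$ on $[-4,4]$. Fix $C^\infty$ functions $\chi,\zeta\ge0$. Let $\chi$ be supported in $(-2,2)$ and equal to 1 on $[-3/2,3/2]$, and let $\zeta$ be supported in $(3,7/2)$ with integral 1. For each of the four possible pairs of signs of $w$ on $[-2,-1]$ and $[1,2]$, fix a $C^\infty$ function $\omega$ on $[-4,4]$ with these properties:

- it vanishes on $[-1,1]$, has the sign of $w$ for $1<|t|\le2$, equals 1 for $|t|\ge3$, and has integral $-3$;
- it has finitely many zeros in $2<|t|<3$, called *turning points*, and is linear with non-zero slope near each;
- its primitive takes distinct values at the turning points and at 0.

There is necessarily at least one turning point. For a constant $B\ge2$ define
$$\xi(-4)=0,\qquad\xi'=\chi w+B\omega-\zeta\int\chi w .$$
Then $\xi'=w$ on $[-1,1]$, $\xi'=B$ for $|t|\ge7/2$, and $\xi(4)=-3B$. We take $B$ large in terms of $L_0$. Then $|\xi'|$ is bounded below outside $[-1,1]$ and fixed neighbourhoods of the turning points. Moreover $\xi$ takes distinct values at distinct critical points, since it differs from the primitive of $B\omega$ by an amount bounded independently of $B$.

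Let $w_i$ be i.i.d. cores from an admissible set, with pulses $\xi_i$. Let $A_i$ be i.i.d. with a $C^\infty$ density $p$ supported in $[0,2]$ and satisfying $\sum_jp(x+j)=1$. Take a stationary renewal process with gaps $8+D_i$, where the gap distribution is uniform on $[9,10]$. Its intensity is $\nu=2/19$. The cores, the levels $A_i$ and the renewal process are independent.

In the $i$th cycle, $X$ first runs through $A_i+\xi_i(t)$, $-4\le t\le4$, and then through the *link*
$$A_i-3B+Bt+\big(A_{i+1}-A_i+(3-D_i)B\big)\rho(t/D_i),\qquad0\le t\le D_i .$$
Here $\rho$ is $C^\infty$ and non-decreasing, equal to 0 near 0 and to 1 near 1. The link ends at $A_{i+1}$, has speed at least $B$, and joins the pulses smoothly.

We call $X$ a *pulse process*. It is stationary and satisfies (S). Its level sets are countable, so it never rests at a level. Put
$$G(\varepsilon)=E\lambda\{|t|\le1;|w(t)|\le\varepsilon\},\qquad e(h)=E\iint_{[-1,1]^2}H_h(\xi(t)-\xi(t'))\,dt\,dt'.$$
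Neither depends on $B$, and both are linear in the law of $w$.

**Lemma 4.1.** *A pulse process is exponentially strongly mixing and has a compactly supported $C^\infty$ density. It satisfies* (D) *for every $\delta>0$ and every kernel, signed or not, with $L$ depending on these. For small $\varepsilon$,*
$$F(\varepsilon)=\nu G(\varepsilon)+c_0\varepsilon/B.\tag{4.1}$$
*If $\mu_\xi$ is the occupation measure of a pulse, then*
$$V(h)=\nu E\|K_h*\mu_\xi\|^2+O(1),\tag{4.2}$$
$$\nu e(h)+c\log h^{-1}-C\le V(h)\le\Big(\sqrt{\nu e(h)}+\sqrt{C_0B^{-1}\log h^{-1}}+C\Big)^2.\tag{4.3}$$
*The positive constants $c_0$ and $C_0$ do not depend on $B$. For $\delta=20$ and fixed $L_0$ and $B$, all bounds are uniform in the law of the core.*

**Proof.** Let $\Phi_t$ consist of the age and the residual time of the renewal process. Since the gaps are uniform on an interval, this Markov process satisfies Doeblin's condition and mixes exponentially fast (see Asmussen, 2003, Chapter VII). For $\tau\ge20$, the processes $(X_t)_{t\le0}$ and $(X_t)_{t\ge\tau}$ are conditionally independent given $\Phi$. Their conditional laws depend only on $(\Phi_t)_{t\le0}$ and $(\Phi_t)_{t\ge\tau}$ respectively. Hence $X$ mixes exponentially fast.

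Given $\Phi$ and the cores, $X_0$ is a constant plus a convex combination of two independent levels. Its conditional density thus has fixed compact support and uniformly bounded derivatives of each order. This proves the claim on $f$. It also shows that for $\tau\ge20$, $\alpha_h(\tau,u)$ is a covariance of uniformly bounded functions of $\Phi_0$ and $\Phi_\tau$, and vanishes for large $|u|$. So (D) holds with $\delta=20$.

For smaller lags we may replace $K$ by $|K|/\int|K|$. Consider $E\int_{-20}^{20}H_h(X_\tau-X_0)\,d\tau$. Times $\tau$ lying in a link contribute $O(1)$, because links are monotone with speed at least $B$. By stationarity, so does the event that 0 lies in a link. If 0 and $\tau$ lie in different pulses, then $X_\tau-X_0$ has a bounded conditional density, and the contribution is again $O(1)$. Pairs in the same pulse contribute $\nu E\|K_h*\mu_\xi\|^2$. This proves (4.2).

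The set of pulses is compact for uniform convergence of $\xi$ and $\xi'$, and their critical values are distinct. Therefore, for any $\delta>0$,
$$|\xi(t)-\xi(t')|+|\xi'(t)|+|\xi'(t')|\ge c(\delta)>0\quad\text{when }|t-t'|\ge\delta .$$
For small $h$, such a pair can contribute only if one of its two speeds exceeds $c(\delta)/3$. By Lemma 3.1 these pairs contribute $O(1)$. Thus $\int_\delta^{20}EH_h(X_\tau-X_0)\,d\tau$ is bounded, and (D) holds for every $\delta$.

Near a turning point $\xi'$ is linear with slope proportional to $B$, which gives (4.1). The OTD of such a neighbourhood, at distance $y$ from the extreme value, is a constant multiple of $(By)^{-1/2}$. Splitting at $y=h$ shows that the $L^2$ norm of its convolution with $K_h$ is at most $C(B^{-1}\log h^{-1})^{1/2}+O(1)$, with $C$ independent of $B$. The range $Ch\le y\le c$ shows that the squared norm is at least $c\log h^{-1}-C$. The rest of the pulse outside $[-1,1]$ has a bounded OTD. Now (4.3) follows from (4.2), using $H\ge0$ for the lower bound and Minkowski's inequality for the upper bound. □

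**Lemma 4.2.** *Suppose that on $[-1,1]$ the primitive of the core has at most $N$ intervals of monotonicity and spends time at most $S(h)$ in any interval of length $h$. Then for all $\varepsilon>0$,*
$$\sqrt{e(h)}\le\Big(N\int_\varepsilon^\infty G(v)v^{-2}\,dv\Big)^{1/2}+C\big(h^{-1}S(h)G(\varepsilon)\big)^{1/2}.$$

**Proof.** On an interval of monotonicity, the times with $|w|>\varepsilon$ have an OTD whose squared norm is the integral of $1/|w|$ over those times. Sum over the intervals by the Cauchy–Schwarz inequality and write $1/|w|=\int_{|w|}^\infty v^{-2}dv$. This gives the first term. The times with $|w|\le\varepsilon$ give the second, since $\int_{-1}^1H_h(\xi(t)-x)\,dt\le CS(h)/h$ for all $x$. □

**Example 4.1** (near stops). Let $0<a\le1$ and $aq\ge1$. Let $Z$ have distribution function $(2z)^{a-1/q}$ on $[0,1/2]$, with $Z=0$ if $aq=1$. The cores
$$w(t)=Z+|t|^q$$
form an admissible set if $q=s-1$ or $q$ is an even integer. By scaling, $G(\varepsilon)=2E(\varepsilon-Z)_+^{1/q}$ is a constant multiple of $\varepsilon^a$ for small $\varepsilon$. Since $\int_Iw\ge c\lambda(I)^{q+1}$ for every interval $I$, we may take $N=1$ and $S(h)=Ch^{1/(q+1)}$.

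If $q$ is an odd integer, and either $a<1$ or $q=1$, we can use $w(t)=Z+t^q$ for any $s$. Now $N=2$. The bound on $S$ persists, since a monic polynomial of degree $q+1$ has modulus at most $h$ only within distance $h^{1/(q+1)}$ of a complex root. The set $\{|w|\le\varepsilon\}$ has measure $O(\varepsilon^{1/q})$ if $Z\le2\varepsilon$, and $O(\varepsilon Z^{1/q-1})$ otherwise. Integrating over $Z$ gives $G(\varepsilon)\le C\varepsilon^a$. The times $t>0$ give the reverse inequality.

**Example 4.2** (stops on a Cantor set). Let $q=s-1$ and $aq<1$. Construct $\Lambda\subset[-1/2,1/2]$ by removing, at stage $j\ge1$, a central gap of length $\ell_j$ from each of the $2^{j-1}$ remaining intervals. Put $w=0$ on $\Lambda$, $w(t)=(|t|-1/2)^q$ for $|t|>1/2$, and
$$w(t)=\big((t-t_0)(t_1-t)/(t_1-t_0)\big)^q$$
on each gap $(t_0,t_1)$. The derivatives of order $k<q$ are $O(\operatorname{dist}(t,\Lambda)^{q-k})$, and the highest of them has the same Hölder constant on every gap. Hence $\|w\|_{C^q}<\infty$. The primitive is strictly increasing, so $\{w\}$ is admissible and $N=1$.

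Let $I$ be an interval of small length $x$, and let $j$ be the first stage whose remaining intervals have length at most $x/3$. Either the middle third of $I$ misses $\Lambda$, or $I$ contains one of these intervals. In both cases $I$ contains an interval of length $\ell_{j+1}$ disjoint from $\Lambda$, so
$$\int_Iw\ge c\,\ell_{j+1}^s.\tag{4.4}$$

If $a=0$, take $\ell_j=c2^{-j}j^{-b}$ with $b>1$, choosing $c$ so that $\lambda(\Lambda)=1/2$. Then $G\asymp1$, and (4.4) gives $S(h)=Ch^{1/s}\log^bh^{-1}$ for small $h$.

If $a>0$, take $\ell_j=(1-2\gamma)\gamma^{j-1}$ with $\gamma=2^{-1/(1-aq)}$. Then (4.4) gives $S(h)=Ch^{1/s}$. For small $\varepsilon$,
$$G(\varepsilon)=2\varepsilon^{1/q}+\sum_{j\ge1}2^{j-1}\ell_j\Psi(\varepsilon\ell_j^{-q}),$$
where $\Psi(y)=\lambda\{x\in[0,1];(x(1-x))^q\le y\}\asymp\min(1,y^{1/q})$. Extending the sum to all integers $j$ changes it by $O(\varepsilon^{1/q})$. The extended sum is multiplied by $2\gamma=\gamma^{aq}$ when $\varepsilon$ is multiplied by $\gamma^q$. Hence
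$$G(\varepsilon)=\varepsilon^a\big(\Pi(\log\varepsilon)+o(1)\big),$$
where $\Pi\asymp1$ has period $q\log\gamma^{-1}$. When $a=1$ we also multiply $w$ by a variable uniform on $[1,\gamma^{-q}]$. This averages $\Pi$ over one period and gives $G(\varepsilon)\sim c\varepsilon$.

**Example 4.3** (small oscillations). Let $\ell=2^{-j}$, $j\ge1$, and let $d\le1/2$ be a positive integer multiple of $\ell$. Put
$$w_{\ell,d}(t)=\ell^{s-1}\big(\cos(2\pi t/\ell)+\ell/4\big)+2\big(6(|t|-d)_+\big)^{s-1}.$$
These cores satisfy the first admissibility condition with a common $L_0$. Considering $|t|-d\le\ell/6$ and $|t|-d\ge\ell/6$ separately shows that $w_{\ell,d}\ge\ell^{s-1}/2$ for $|t|\ge d$. On $[-d,d]$ a primitive is
$$\ell^s\big((2\pi)^{-1}\sin(2\pi t/\ell)+t/4\big).$$
Its successive maxima are positive and increasing, and its minima are negative and increasing. So the critical values are distinct.

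Uniformly in $\ell$, $d$ and $h\le1/2$ we have
$$G(\varepsilon)\le C\min(1,\varepsilon\ell^{1-s}),\qquad\frac{cd^2}{h+\ell^s}\le e(h)\le C\min(h^{-1},\ell^{-s})\log h^{-1}.\tag{4.5}$$
The first bound holds because the zeros of $\cos x+\ell/4$ are uniformly simple. The lower bound on $e$ follows from the Cauchy–Schwarz inequality, since the primitive spends time $2d$ in an interval of length $\ell^s$. For the upper bound, combine $e(h)\le C/h$ with Lemma 4.2 for $N\le C/\ell$, $S=2$ and $\varepsilon=h$.

**Theorem 4.1.** *Let $s>1$. Each of the following is realized by a pulse process, and hence under* (S) *and* (D)*.*

1. *For any $\eta>0$: $F(\varepsilon)\sim2g\varepsilon$ with $g>0$, and*
$$\limsup_{h\to0}\frac{V(h)}{\log h^{-1}}\le2g\Big(\min\Big(1-\frac1s,\frac23\Big)+\eta\Big).$$
*If $s\ge3$, the paths can be taken $C^\infty$, and the law of $X_0'$ can be given the constant density $g$ near zero.*
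2. *For any $b>1$: $P(X_0'=0)>0$ and $V(h)=O(h^{-(1-1/s)}\log^bh^{-1})$.*
3. *For any $a\in[0,1]$ and $\kappa\in[\kappa_-,\kappa_+]$: $F(\varepsilon)\asymp\varepsilon^a$ and $V(h)=h^{-\kappa+o(1)}$.*

**Proof.** For the first part take $a=1$ and $q=\min(s-1,2)$. Use the core $Z+|t|^q$ of Example 4.1 if $q\ge1$, and Example 4.2 otherwise. In both cases $N=1$, $S(h)=Ch^{1/(q+1)}$ and $G(\varepsilon)\sim c_1\varepsilon$ for some $c_1>0$. Lemma 4.2 with $\varepsilon=h^{q/(q+1)}$ gives
$$e(h)\le\Big(\frac{c_1q}{q+1}+o(1)\Big)\log h^{-1}.$$
By (4.1), $2g=\nu c_1+c_0/B$. The claim now follows from (4.3) when $B$ is large.

If $s\ge3$, the core is $U^2+t^2$ with $U$ uniform on $[0,2^{-1/2}]$, so the paths are $C^\infty$. The image of $dU\,dt$ under this map has constant density just to the right of zero. Giving the core an independent symmetric sign leaves $G$ and $e$ unchanged, and makes the density of $X_0'$ constant near zero.

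The second part follows from Example 4.2 with $a=0$, the bound $e(h)\le CS(h)/h$, and (4.3).

For the third part let $q=r-1$, with $r$ as in (3.1). If $aq<1$, then $q=s-1$ and Example 4.2 applies. Otherwise Example 4.1 applies, since either $q=s-1$ or $q=\lceil1/a\rceil$. Lemma 4.2 with $\varepsilon=h^{1-1/r}$ shows that the resulting core has
$$G(\varepsilon)\asymp\varepsilon^a,\qquad e(h)\le h^{-\kappa_-+o(1)}.$$

We mix this core with those of Example 4.3. Let $\ell_j=2^{-j}$ and $d_j=2^{-j}\lfloor2^{j-1}/j\rfloor\asymp1/j$. Use $w_{\ell_j,d_j}$ with probability
$$\pi_j=\tfrac14j^{-2}\ell_j^{s(1-\kappa)},\qquad j\ge1,$$
and the previous core with the remaining probability, which exceeds $1/2$. The set of cores is admissible after adding the limit $2(6|t|)^{s-1}$.

Since $\kappa\le\kappa_+$, we have $s(1-\kappa)\ge a(s-1)$. By (4.5), the new cores add at most
$$C\sum_j\pi_j(\varepsilon\ell_j^{1-s})^a\le C\varepsilon^a$$
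to $G(\varepsilon)$, and at most
$$C\sum_j\pi_jh^{-\kappa}\ell_j^{-s(1-\kappa)}\log h^{-1}\le Ch^{-\kappa}\log h^{-1}$$
to $e(h)$. A single term with $\ell_j^s\asymp h$ adds at least $ch^{-\kappa}(\log h^{-1})^{-4}$ to $e(h)$. Now apply (4.1) and (4.3). □

**Remark 4.1.** The lower endpoint $\kappa_-$ is thus sharp, although it is discontinuous at $a=1/k$ for every integer $2\le k<s-1$.

**Remark 4.2.** By Lemma 4.1, the failure of (1.1) in these examples is not caused by dependence at any fixed positive lag. For the core $\pm(U^2+t^2)$, the difference quotient over a lag $\tau$ with midpoint $t$ is $\pm(U^2+t^2+\tau^2/12)$. Its law has a hole around zero, which removes the lags $\tau\gg h^{1/3}$ and with them one third of the variance.

**Remark 4.3.** For $a=1$, every $\kappa\in[0,1/s]$ also occurs when $X_0'$ has a density near zero which is positive and continuous at zero. In the last mixture, replace the first core by $w\equiv1$, and multiply the oscillating cores by an independent variable uniform on $[1,2]$. The bounds (4.5) persist. For small $v\ne0$, the $j$th core contributes
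$$\nu\pi_j\int\mathbf 1_{\{1\le v/w(t)\le2\}}\,|w(t)|^{-1}dt,\qquad w=w_{\ell_j,d_j},$$
to the density at $v$. This has a limit as $v\to0$ and is at most $C\pi_j\ell_j^{1-s}\le Cj^{-2}$, so dominated convergence applies. The turning points add a positive constant.

## 5. The rates cannot be beaten

Sköld and Hössjer (1999, Section 4) gave a class of processes on which counting level crossings is better than kernel estimation. We now show that the slow rates above are not a weakness of the kernel estimator.

Fix an integer $m\ge2$ and put $\|f\|_m^2=\|f\|^2+\|f^{(m)}\|^2$. Given a pulse process, let $Q$ be the law of a mark $(A_i,w_i)$. Replace $Q$ by $(1+\varphi)Q$, where $|\varphi|\le1/2$ and $\int\varphi\,dQ=0$. Let $\mathcal P_M$ be the set of processes so obtained which have $\|f\|_m\le M$.

Under such a law, the conditional density of $A_i$ given $w_i$ is at most $3\sup p$. Hence the proof of Lemma 4.1 still applies, apart from the smoothness of $f$. In particular, all members of $\mathcal P_M$ have $F$ and $V$ of the same order as the original process.

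**Theorem 5.1.** *Let $V$ belong to a pulse process, with $\delta=20$. For sufficiently large $M$ and $T$,*
$$\inf_{\hat f}\sup_{\mathcal P_M}E\|\hat f-f\|^2\asymp R_T:=\inf_{0<h<1}\{h^{2m}+V(h)/T\},$$
*where $\hat f$ ranges over all estimators based on $X_t$, $t\in[0,T]$. For fixed $L_0$ and $B$, the constants and the thresholds for $M$ and $T$ do not depend on the law of the core.*

**Proof.** For the upper bound take a signed kernel $K^*$ whose moments of orders $1,\dots,m-1$ vanish. The integrated squared bias is at most $CM^2h^{2m}$. By (D), and by (2.2) and (4.2) for $|K^*|/\int|K^*|$, the integrated variance is at most $C(V(h)+1)/T$. Finally $V\ge c$, since $X'$ is bounded.

For the lower bound we use Assouad's method (see Tsybakov, 2009). Unmarked expectations refer to $Q$, and a tilde denotes the Fourier transform. Let $N$ be the largest integer with $N^{2m}V(1/N)\le T$, and put $v=V(1/N)$. Since $c\log h^{-1}-C\le V(h)\le C/h$, both $N$ and $v$ tend to infinity with $T$, uniformly in the law of the core. In particular $N^4\le T$ for large $T$. By the maximality of $N$, (2.2) and (4.2),
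$$R_T\le2V(1/(N+1))/T\le Cv/T.\tag{5.1}$$

*Frequencies.* Take a $C^\infty$ function $0\le\psi\le1$, supported in $(-4,4)$ and equal to 1 on $[-7/2,7/2]$. Put
$$\phi(y)=\int\psi(t)e^{iy\xi(t)}dt,\qquad\sigma^2(y)=E|\phi(y)|^2,\qquad\sigma_k=\sigma(2\pi k).$$
Then $|\phi|\le8$, and $\phi$ is the Fourier transform of a positive measure which differs from $\mu_\xi$ by a bounded density. Using (2.2) and (4.2), we obtain
$$\int_{|y|\le4\pi N}\sigma^2(y)\,dy\le Cv,\qquad\sum_{|k|\le N}\sigma_k^2\ge cv.\tag{5.2}$$
The first inequality follows from Plancherel's identity with $h=c/N$, for which $|\tilde K(hy)|\ge1/2$ on the range of integration. The second follows from the Fejér kernel $\sum_{|k|\le N}(1-|k|/N)e^{2\pi ikx}$, which is non-negative and at least $cN$ for $|x|\le1/(2N)$.

Let $\mathcal K$ be the set of $1\le k\le N$ with $\sigma_k\ge\max(N^{-1/2},C_1/k)$, where the constant $C_1$ is chosen below. The omitted terms and $\sigma_0^2$ have a bounded sum, and $\sigma_{-k}=\sigma_k$. So for large $T$,
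$$\sum_{k\in\mathcal K}\sigma_k^2\ge cv.\tag{5.3}$$

*Alternatives.* For $\theta\in\{-1,1\}^{\mathcal K}$ put
$$\varphi_\theta=\frac1{16\sqrt T}\sum_{k\in\mathcal K}\theta_k\operatorname{Re}W_k,\qquad W_k=e^{2\pi ikA}\phi(2\pi k)/\sigma_k .$$
The level $A$ is uniform modulo 1 and independent of $\xi$. Hence $EW_k=EW_kW_l=0$ and $EW_k\overline{W_l}=\mathbf 1_{\{k=l\}}$. Also $|\varphi_\theta|\le\frac12N^{3/2}T^{-1/2}\le\frac12$.

Write the marginal density under $(1+\varphi_\theta)Q$ as $f_\theta=\nu(f_{\theta,1}+f_{\theta,2})$. The first term comes from the pulse weighted by $\psi$, so that
$$\tilde f_{\theta,1}(y)=E\big[(1+\varphi_\theta)e^{iyA}\phi(y)\big].$$
The second comes from a link together with the adjoining ends of the two pulses, weighted by $1-\psi$. On this stretch the path depends only on $(A_0,A_1,D_0)$, is $C^\infty$ and has speed at least $B$. The weight is smooth and vanishes near both ends. So $f_{\theta,2}$ is the mean of a function $\Gamma(\cdot\,;A_0,A_1,D_0)$ with fixed compact support and uniformly bounded derivatives of each order. In particular $\|f_{\theta,2}\|_m\le C$.

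By the independence of $A$ and $\xi$ under $Q$ and the Cauchy–Schwarz inequality,
$$|\tilde f_{\theta,1}(y)|\le8|\tilde p(y)|+T^{-1/2}\sigma(y)\sum_{|k|\le N}|\tilde p(y+2\pi k)|.$$
Since $\tilde p$ decreases rapidly, the sum is bounded, and for $|y|\ge4\pi N$ it is at most $C|y|^{-m-1}$. By (5.2),
$$\|f_{\theta,1}\|_m^2\le C+CN^{2m}v/T\le C.$$
Thus all the alternatives belong to $\mathcal P_M$ when $M$ is large.

*Separation.* Let $\theta$ and $\theta'$ differ only in coordinate $k$. By orthogonality,
$$\tilde f_{\theta,1}(2\pi k)=\frac{\theta_k\sigma_k}{32\sqrt T},\qquad E(\varphi_\theta-\varphi_{\theta'})^2=\frac1{128T}.$$
The two laws of $(A_0,A_1,D_0)$ are therefore within $CT^{-1/2}$ in total variation. Since $|\tilde\Gamma(2\pi k)|\le C/k$, the two values of $\tilde f_{\theta,2}(2\pi k)$ differ by at most $C/(k\sqrt T)$. Choosing $C_1$ large gives
$$|\tilde f_\theta(2\pi k)-\tilde f_{\theta'}(2\pi k)|\ge c\sigma_k/\sqrt T.$$

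For large $T$, the observed path is a function of the renewal process and at most $T$ independent marks. The $\chi^2$ divergence for one mark is at most $1/(64T)$. So the Kullback–Leibler divergence between the two laws of the path is at most $1/64$, and their total variation distance is at most $1/2$. For any estimator of $\tilde f(2\pi k)$, the sum of the quadratic risks at $\theta$ and $\theta'$ is consequently at least $c\sigma_k^2/T$.

All $f_\theta$ are supported in a fixed interval of integer length, on which the functions $e^{2\pi iku}$ are orthogonal. Apply Bessel's inequality there and average over $\theta$. By (5.3) and (5.1),
$$\max_\theta E_\theta\|\hat f-f_\theta\|^2\ge\frac cT\sum_{k\in\mathcal K}\sigma_k^2\ge\frac{cv}T\ge cR_T.\qquad\square$$

Together with Theorem 4.1, this gives for each $\kappa\in[\kappa_-,\kappa_+]$ a model with $F(\varepsilon)\asymp\varepsilon^a$ and minimax risk $T^{-2m/(2m+\kappa)+o(1)}$. For the worst case the order is exact.

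**Corollary 5.1.** *Let $s>1$ and $0\le a\le1$, and let $m\ge2$ be an integer. Fix a kernel $K^*$ whose moments of orders $1,\dots,m-1$ vanish. Let $\mathcal C$ be the class of stationary processes such that*

1. (S) *holds, and* (D) *holds for $K^*$ with $\delta=L$;*
2. *$\|f\|_m\le L$, and $F(\varepsilon)\le L\varepsilon^a$ for all $\varepsilon>0$.*

*If $L$ is sufficiently large, then as $T\to\infty$,*
$$\inf_{\hat f}\sup_{\mathcal C}E\|\hat f-f\|^2\asymp T^{-2m/(2m+\kappa_+)}.$$

**Proof.** Let $h_T=T^{-1/(2m+\kappa_+)}$. The first part of Theorem 3.1 uses only (S) and the bound on $F$, so it applies to $|K^*|/\int|K^*|$. With (D), it shows that the kernel estimator with kernel $K^*$ has risk at most $C(h^{2m}+h^{-\kappa_+}/T)$ throughout $\mathcal C$. Take $h=h_T$.

For the lower bound choose $\ell=2^{-j}$ with $\ell^s\asymp h_T$. Use the core $w_{\ell,1/2}$ with probability $\ell^{a(s-1)}$, and $w\equiv1$ otherwise. The constants $L_0$ and $B$ can be chosen independently of $\ell$. By Lemma 4.1 and (4.5), $\mathcal P_M\subset\mathcal C$ for some $L$ independent of $T$. By (4.3) and (4.5), for large $T$ and all $h\le\ell^s$,
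$$V(h)\ge c\ell^{a(s-1)-s}\asymp h_T^{-\kappa_+}.$$
Hence $R_T\ge c\min(h_T^{2m},h_T^{-\kappa_+}/T)=ch_T^{2m}$, and Theorem 5.1 applies. □

**Remark 5.1.** Take $m=s=2$ and $a=1$. The minimax rate is then $T^{-8/9}$. It lies strictly between the discrete-time rate $T^{-4/5}$ and the rate $(\log T)/T$ obtained under the assumptions behind (1.1).
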